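# Convergence of the Entire Sequence in a Safeguarded Curvilinear Search, and its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f : R^n \to R$ be continuous with a bounded basin of descent, and let it have gradient $g$ and Lipschitz-continuous Hessian $H$ on the convex hull of that basin. We add a sampling safeguard to a search along the curve $(H+\mu I)p=-g$, and prove that the entire sequence of iterates converges to a local minimizer. No non-degeneracy condition or Łojasiewicz inequality is assumed.

For fixed $n \geq 4$, an iterate with $\|g\| \leq \varepsilon$ is reached within $O(\varepsilon^{-(n-1)/3}\log^{2n}(1/\varepsilon))$ evaluations. No method whose iterates converge for all such functions, whether deterministic or randomized, can have a smaller exponent.

'Oh, you're sure to do that,' said the Cat, 'if you only walk long enough.'

*Alice's Adventures in Wonderland*
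Lewis Carroll

**Keywords:** Non-convex optimization; Newton-like methods; Convergence of iterates; Evaluation complexity.

## 1 Introduction and Context

Our subject is the unconstrained minimization of a non-convex function $f$ of $n$ variables, using its gradient $g$ and Hessian $H$. Since the work of Goldfeld, Quandt and Trotter [9], many methods for this problem have taken steps $p$ that satisfy

$$(H+\mu I)p=-g. \tag{1}$$

Bartholomew-Biggs, Beddiaf and Christianson [3] search along the curve that (1) traces as $\mu$ varies, and along an eigenvector when $g$ is small. Their main result [3, Theorem 5.4] assumes a bounded basin of descent, with $H$ Lipschitz-continuous on its convex hull. It states that a *subsequence* of the iterates converges to a second order stationary point $x_*$. *If $H(x_*)$ is positive definite*, then the entire sequence converges and $x_*$ is a local minimizer.

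We ask whether this last conclusion can be obtained without the condition on $H(x_*)$, and at what cost.

The convergence theorems that we know for Newton-like methods replace the condition by some other geometric hypothesis. Absil, Mahony and Andrews [1] assume that $f$ is analytic, and Attouch, Bolte and Svaiter [2] assume the Kurdyka–Łojasiewicz inequality. Inequalities of this kind also underlie the results for cubic regularization in [20], and for the recent methods in [16] and [18]. Li, Mordukhovich and Zhu [12] use a generalized metric subregularity. A smooth function need have none of these properties, and examples of non-convergence are known for particular methods [8, 1, 4].

Complexity theory needs no such hypothesis, but does not make the iterates converge. Cubic regularization [15, 7] achieves $\|g\|\leq\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations, which is optimal among bounds independent of $n$ [6]. With Lipschitz third derivatives the exponent falls to $4/3$, up to logarithms [10].

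We prove two complementary results.

- Under the hypotheses of [3, Theorem 5.4], a safeguarded curvilinear search generates a descent sequence that converges to a local minimizer, whatever the Hessian there may be. For $n\geq4$ it achieves $\|g\|\leq\varepsilon$ in $O(\varepsilon^{-(n-1)/3})$ evaluations, up to logarithms (Theorem 5.3).
- For $n \geq 2$, no method whose iterates converge for all these functions can guarantee $o(\varepsilon^{-(n-1)/3})$ evaluations (Theorem 6.3). In particular, for $n\geq6$, every method with an $O(\varepsilon^{-3/2})$ guarantee has non-convergent iterates for some such function.

Several of our tools are borrowed. The rule for $\mu$ is that of Nesterov and Polyak [15]. Starting a local search from a grid of samples is due to Vavasis [17]. Sampling on hyperplanes in order to confine a descent path is the trapping idea of Bubeck and Mikulincer [5], developed in [11] and, for higher smoothness, in [19]. These papers are the closest to ours in technique, but they seek one point that meets a prescribed tolerance. Our tie-breaking rule adapts the classical leftmost-branch proof of König's lemma. The lower bound is a resisting-oracle argument [14], and hidden valleys are used for lower bounds in [17, 5].

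Three remarks will clarify the scope of the results.

(1) We modify the algorithm of [3], both in the choice of $\mu$ and by adding the safeguard. We make no new claim for the unmodified algorithm.

(2) The safeguard samples on a grid, and is impractical for large $n$. It is not surprising that exhaustive sampling can help. The point is that convergence of the iterates, even to a merely stationary point, cannot be guaranteed with a smaller exponent. If the limit has a positive definite Hessian, the safeguard is used only finitely often.

(3) We count evaluations, and assume exact arithmetic and exact solution of the model subproblems. The algorithm needs no Lipschitz constant and no bound on the basin.

Section 2 fixes the notation. Section 3 bounds the distance travelled by a curvilinear search, and Section 4 describes the safeguard. We prove convergence in Section 5 and the lower bound in Section 6. The final section discusses extensions.

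### Useful Constants

The following symbols recur.

| | |
|---|---|
| $B, L, f_*, X, \lambda, q$ | Section 2 |
| $\sigma$ | Algorithm 3.1 |
| $W_i$ | Definition 4.1 |
| $y(C)$ | Definition 4.2 |
| $\varepsilon_j, \delta_j, \theta_j, I_j, J_j, K_j$ | Definition 4.3 |
| $w_j$ | Algorithm 4.4 |
| $N(\varepsilon)$ | Section 6 |

## 2 Preliminaries

Let $f:R^n\to R$ be continuous, let $x_0$ be the starting point, and let $B=\{y:f(y)\leq f(x_0)\}$ be the basin of descent. Throughout Sections 2–5 we assume that

- $B$ is bounded;
- $f$ is twice differentiable on the convex hull of $B$, and $H$ is Lipschitz-continuous there with constant $L\geq1$.

Thus $f$ attains its least value $f_*$ on a compact set $X$. Norms are Euclidean. At the current point $x$ we write $\lambda=\lambda(x)$ for the least eigenvalue of $H$, and

$$q(p)=g\cdot p+\tfrac12p^THp,\qquad \Delta f=f(x)-f(x+p).$$

An *evaluation* is a computation of $f$, with its derivatives if they are required, at one point.

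**Definition 2.1** *A point is $\varepsilon$-stationary if $\|g\|\leq\varepsilon$ and $\lambda\geq-\sqrt\varepsilon$ there.*

We use the following standard fact [7, Theorem 3.1].

**Lemma 2.2** *For $\sigma>0$, a global minimizer $p$ of $q(p)+\sigma\|p\|^3/3$ satisfies (1) with $\mu=\sigma\|p\|$, and $H+\mu I$ is positive semidefinite.*

A minimizer of $q$ over a ball $\|p\|\leq\rho$ likewise satisfies (1), with $\mu\geq0$ and $H+\mu I$ positive semidefinite [13]. Both kinds of step therefore lie on the curve searched in [3], or on its continuation along an eigenvector when $\mu=-\lambda$.

The proof of convergence rests on an alternative. A hyperplane that misses $X$ eventually becomes a barrier, which short steps with $f$ near $f_*$ cannot cross. On a hyperplane that meets $X$, sampling in only $n-1$ dimensions finds a value very close to $f_*$. A search that starts from so low a value cannot travel far.

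## 3 Bounding the Length of a Search

The following rule is applied at points of $B$ that are not second order stationary. At such points Lemma 2.2 shows that $p\neq0$.

**Algorithm 3.1** *Choosing $\mu$.*

```
for σ = 1, 2, 4, ...
    let p be a global minimizer of q(p) + σ‖p‖³/3
    if Δf ≥ σ‖p‖³/3
        accept p and stop
    endif
endfor
```

**Lemma 3.2** *Algorithm 3.1 accepts a step with $\sigma\leq2L$, and*

$$\Delta f\geq\tfrac13\|p\|^3,\qquad \|g(x+p)\|\leq3L\|p\|^2,\qquad \lambda(x+p)\geq-3L\|p\|.$$

*Proof:* For $0\leq t\leq1$, Lemma 2.2 gives

$$q(tp)=-(t-\tfrac12t^2)\,p^T(H+\mu I)p-\tfrac12\mu t^2\|p\|^2\leq-\tfrac12\sigma t^2\|p\|^3.$$

Hence $f(x+tp)<f(x)$ for small $t>0$. Let $t_1\in(0,1]$ be the largest value for which the segment from $x$ to $x+t_1p$ lies in $B$. If $\sigma\geq L$, Taylor's theorem gives

$$f(x+t_1p)-f(x)\leq-\tfrac12\sigma t_1^2\|p\|^3+\tfrac16Lt_1^3\|p\|^3\leq-\tfrac13\sigma t_1^2\|p\|^3<0.$$

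Continuity forces $t_1=1$, and so the step is accepted. Thus $\sigma\leq2L$.

The first inequality follows from $\sigma\geq1$. Both ends of an accepted step lie in $B$, so

$$\|g(x+p)\|\leq\|g+Hp\|+\tfrac12L\|p\|^2=(\sigma+\tfrac12L)\|p\|^2$$

and $\lambda(x+p)\geq-\mu-L\|p\|=-(\sigma+L)\|p\|$.
*qed.*

**Lemma 3.3** *Start from $x\in B$ with $f(x)-f_*\leq E$, and repeat Algorithm 3.1 until the current point is $\varepsilon$-stationary. The number of steps is at most $1+81L^3E\varepsilon^{-3/2}$, and their total length is at most $27L^2E/\varepsilon+\sqrt\varepsilon$.*

*Proof:* By Lemma 3.2, a step with $\|p\|\leq\sqrt\varepsilon/(3L)$ ends at an $\varepsilon$-stationary point, so it is the last. Every other step has

$$\Delta f\geq\frac{\varepsilon\|p\|}{27L^2}\geq\frac{\varepsilon^{3/2}}{81L^3}.$$

These decreases sum to at most $E$.
*qed.*

The next lemma tells us when no safeguard is needed.

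**Lemma 3.4** *Suppose that $\lambda>0$ and $\|g\|\leq\lambda^2/(48L)$ at $x\in B$. Then repeated steps of Algorithm 3.1 converge quadratically to a stationary point, or reach one. The least eigenvalue of the Hessian remains at least $0.9\lambda$ throughout.*

*Proof:* Number the points from $i=0$. Suppose that $\lambda_i\geq0.9\lambda$ and $\|g_i\|\leq4^{-i}\|g\|$ up to the current index. Since $\mu\geq0$, we have $\|p_i\|\leq2\|g_i\|/\lambda$, and so

$$\|g_{i+1}\|\leq12L\|g_i\|^2/\lambda^2\leq\|g_i\|/4.$$

The steps so far have total length at most $8\|g\|/(3\lambda)\leq\lambda/(18L)$. Hence $\lambda_{i+1}\geq17\lambda/18$, which completes the induction.

The points therefore converge to a stationary point with positive definite Hessian. Near that point the gradient norm is comparable to the distance from it, so the convergence is quadratic.
*qed.*

## 4 Choosing Where to Resume

When the tolerance is halved we may make a *survey*, which proposes a point from which to resume the search.

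**Definition 4.1** *A cube of level $i\geq0$ is a set $2^{-i}(a+[0,1)^n)$, where $a$ has integer entries. The wall $W_i$ is the union of the boundaries of the cubes of level $i$. A cube* touches *a set if its closure meets that set.*

*Cubes of level $0$ are ordered lexicographically by $a$. Cubes of level $i+1$ are ordered first by the cubes of level $i$ that contain them, and then lexicographically.*

Note that $W_i\subset W_{i+1}$.

**Definition 4.2** *Let $C$ have level $i$ and centre $c$. If $c\in B$, the trial point of $C$ is $y(C)=c+p$, where $p$ minimizes the quadratic model at $c$ over $\|p\|\leq\sqrt n\,2^{-i-1}$. Otherwise $y(C)=c$.*

**Definition 4.3** *For $j\geq1$ put*

$$\varepsilon_j=2^{-j},\qquad \delta_j=\varepsilon_j/j^2,\qquad \theta_j=\varepsilon_j^{1-1/n}/j^2,$$

$$I_j=\lfloor\log_2j\rfloor,\qquad J_j=\Big\lceil\frac{(n-1)j}{3n}+\log_2j\Big\rceil,\qquad K_j=\Big\lceil\frac j3+\log_2j\Big\rceil.$$

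*Survey $j$ examines cubes contained in $[-j,j)^n$. Its* coarse *cubes are all those of level $J_j$. Its* fine *cubes are those of level $K_j$ that touch $W_{I_j}$.*

*Let $v$ be the least value of $f(y(C))$ over the coarse cubes, and $v'$ the least over cubes of both kinds. A coarse cube is* low *if $f(y(C))\leq v+\theta_j$. A fine cube is* low *if $f(y(C))\leq v'+\delta_j$.*

**Algorithm 4.4** *Survey $j$, made at the current point $x$.*

```
set Q := R^n
for i = 0, 1, ..., I_j
    if some low fine cube inside Q touches W_i
        return w_j := y(C) for the first such cube C
    endif
    list the cubes of level i inside Q that contain a low coarse cube
    if one of them contains x
        set Q := that cube
    else
        set Q := the first of them
    endif
endfor
return w_j := y(C) for the first low coarse cube C inside Q
```

Since $I_j\leq J_j$, the set $Q$ always contains a low coarse cube, so the algorithm is well defined.

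We do not simply return the best trial point, because sampling errors could make that point wander around $X$ for ever. The margins $\theta_j$ and $\delta_j$ eventually exceed these errors, so that ties are resolved consistently.

**Lemma 4.5** *Suppose that $f_*<f(x_0)$. For all large $j$:*

*(a) every coarse cube that touches $X$ is low;*

*(b) every fine cube that touches $X$ is low, and if there is one then all low fine cubes have $f(y(C))\leq f_*+2\delta_j$;*

*(c) all low cubes have $f(y(C))\leq f_*+2\theta_j$.*

*Moreover, the greatest distance from a point of a low cube to $X$ tends to zero as $j\to\infty$.*

*Proof:* The compact set $X$ lies in the interior of $B$ and, for large $j$, in the interior of $[-j,j)^n$. Let $C$ be an examined cube of level $i$ whose closure contains some $x^*\in X$. Put $\rho=\sqrt n\,2^{-i-1}$, so that $\rho\leq\sqrt n/(2j)$. The ball of radius $\rho$ about the centre $c$ contains $x^*$, and lies in $B$ for large $j$. Using Taylor's theorem twice,

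$$f(y(C))\leq f(c)+q(x^*-c)+\tfrac16L\rho^3\leq f_*+\tfrac13L\rho^3.$$

Now $8^{-J_j}\leq\theta_j/j$ and $8^{-K_j}\leq\delta_j/j$. For large $j$, therefore, $f(y(C))\leq f_*+\theta_j$ if $C$ is coarse, and $f(y(C))\leq f_*+\delta_j$ if $C$ is fine. Statements (a)–(c) follow, since $f_*\leq v'\leq v\leq f_*+\theta_j$ and $\delta_j\leq\theta_j$.

Finally, the compact sets $\{f\leq f_*+2\theta_j\}$ shrink to $X$, and every point of $C$ is within $\sqrt n/j$ of $y(C)$.
*qed.*

**Lemma 4.6** *Survey $j$ uses at most $6n(4j^2)^n\varepsilon_j^{-(n-1)/3}$ evaluations.*

*Proof:* Write $A=(4j^2)^n\varepsilon_j^{-(n-1)/3}$. There are $(2j\,2^{J_j})^n\leq A$ coarse cubes. At most $3nj^2$ hyperplanes of $W_{I_j}$ meet $[-j,j]^n$. The number of fine cubes touching any one of them is at most

$$2(2j\,2^{K_j})^{n-1}\leq2(4j^2)^{n-1}\varepsilon_j^{-(n-1)/3}.$$

So there are at most $2nA$ fine cubes. Each cube needs at most two evaluations.
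*qed.*

## 5 Preventing Drift

We can now state the complete method.

**Algorithm 5.1** *The safeguarded search.*

```
set x := x_0
for j = 1, 2, 3, ...
    if j > 1 and λ(x) < ε_j^(1/4)
        obtain w_j from Algorithm 4.4
        if f(w_j) < f(x)
            set x := w_j
        endif
    endif
    while x is not ε_j-stationary
        set x := x + p, with p from Algorithm 3.1
    endwhile
endfor
```

We call one pass of the outer loop a *round*. Every round ends, by Lemma 3.3. The iterates $x_0,x_1,\ldots$ are all the successive values of $x$. If there are only finitely many, we repeat the last. The word *late* will mean "all but finitely many".

**Lemma 5.2** *Suppose that $f_*<f(x_0)$ and that all late rounds include a survey. Then $x_k$ converges to a point of $X$.*

*Proof:* The values $f(x_k)$ do not increase, and they tend to $f_*$ by Lemma 4.5(c). So the distance from $x_k$ to $X$ tends to zero. The lengths of the steps taken by Algorithm 3.1 also tend to zero, since $\Delta f\geq\|p\|^3/3$. It remains to show that $x_k$ converges.

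Regard $R^n$ as a cube of level $-1$ with empty boundary. Call a cube $Q$ of level $i-1$ *settled* if

- $X$ meets $Q$ but not its boundary;
- all late iterates lie in $Q$;
- all late surveys begin pass $i$ of their loop with this $Q$.

Clearly $R^n$ is settled. Let $Q$ be settled, of level $i-1$, and put $Y=X\cap Q$. This is a compact subset of the interior of $Q$. The iterates approach $Y$, and by Lemma 4.5 so do the low cubes inside $Q$. There are two cases.

*Case 1: $Y$ meets $W_i$.* We show that $x_k$ converges. By Lemma 4.5(b), each late survey returns at pass $i$, with $w_j=y(C_j)$ for a fine cube $C_j$, and $f(w_j)\leq f_*+2\delta_j$.

Fix a level $l\geq i$, and let $D$ be the first cube of that level which touches $Y\cap W_i$. Then $D\subset Q$. For large $j$, the cube $D$ contains a fine cube touching $Y\cap W_i$, and this fine cube is low. Hence the cube of level $l$ that contains $C_j$ comes no later than $D$.

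On the other hand, the $C_j$ lie in a bounded set, which meets only finitely many cubes of level $l$. Any of these that contains infinitely many $C_j$ touches $Y\cap W_i$, because the $C_j$ touch $W_i$ and approach $Y$. Such a cube comes no earlier than $D$. Thus $C_j\subset D$ for all large $j$. As $l$ is arbitrary and $w_j$ is within $\sqrt n/j$ of $C_j$, the proposals $w_j$ converge.

The while loop of round $j$ starts with $f(x)\leq f(w_j)\leq f_*+2\delta_j$. By Lemma 3.3, its steps have total length at most

$$54L^2/j^2+2^{-j/2},$$

which is summable in $j$. If only finitely many proposals are accepted, the sequence $x_k$ has finite length and converges. Otherwise the distance from $x_k$ to the most recently accepted proposal is bounded by a tail of this series, and $x_k\to\lim w_j$.

*Case 2: $Y$ misses $W_i$.* We show that some cube of level $i$ is settled. Let $2d>0$ be the distance between $Y$ and $W_i$. In late surveys no low cube inside $Q$ touches $W_i$, so these surveys do not return at pass $i$.

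Each late iterate is at distance less than $d$ from $Y$. It is therefore more than $d$ from $W_i$, and it lies in a cube $Q'\subset Q$ of level $i$ that meets $Y$. By Lemma 4.5(a), a survey made at this iterate selects $Q'$ at pass $i$. Its proposal is then the trial point of a cube inside $Q'$.

Hence the next iterate is within $d$ of $Q'$, whether it comes from a survey or from Algorithm 3.1. It too is more than $d$ from $W_i$, so it lies in $Q'$. Thus $Q'$ is the same for all late iterates. Its boundary lies in $W_i$ and in the closure of $Q$, and so misses $X$. Since $I_j\to\infty$, the cube $Q'$ is settled.

Now proceed by induction on $i$. If Case 1 ever occurs, we are done. Otherwise there is a settled cube of every level, and so $x_k$ is a Cauchy sequence.
*qed.*

These lemmas combine to give our first main result.

**Theorem 5.3** *Let $f:R^n\to R$ be continuous, with a bounded basin of descent from $x_0$. Let $f$ be twice differentiable with Lipschitz-continuous Hessian on the convex hull of that basin. Choose $x_k$ by Algorithm 5.1. Then:*

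*(i) The values $f(x_k)$ do not increase, and the entire sequence $x_k$ converges to a local minimizer $x_*$.*

*(ii) If $H(x_*)$ is positive definite, only finitely many surveys are made and the convergence is quadratic. If $H(x_*)$ is singular, $x_*$ is a global minimizer.*

*(iii) As $\varepsilon\to0$, the number of evaluations needed to reach an $\varepsilon$-stationary iterate is*

$$O\big(\varepsilon^{-(n-1)/3}\log^{2n}(1/\varepsilon)+\varepsilon^{-1/2-1/n}\big),$$

*with a constant that depends on $f$, $x_0$ and $n$. For $n\geq4$ the first term dominates.*

*Proof:* If $f(x_0)=f_*$ then $x$ never moves, and the claims are immediate. So assume that $f_*<f(x_0)$.

Suppose first that the survey is omitted in some round $j>1$ with $2\varepsilon_j\leq\sqrt{\varepsilon_j}/(48L)$. At the start of that round $\|g\|\leq2\varepsilon_j$ and $\lambda\geq\varepsilon_j^{1/4}$, so Lemma 3.4 applies. Since $0.9>2^{-1/4}$, every subsequent survey is omitted too. The iterates converge quadratically to a stationary point with positive definite Hessian, and (i)–(iii) hold.

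Otherwise all late rounds include a survey, and Lemma 5.2 gives convergence to a global minimizer. Its Hessian is singular, because $\lambda(x)<\varepsilon_j^{1/4}$ at the start of each late round. This proves (i) and (ii).

For (iii) in this case, apply Lemma 3.3 with $E=2\theta_j$, as Lemma 4.5(c) allows. A late round takes at most $1+162L^3\varepsilon_j^{-1/2-1/n}$ steps, each using at most $2+\log_2L$ evaluations. Add the cost in Lemma 4.6, and sum over the rounds up to the first with $\varepsilon_j\leq\varepsilon$.
*qed.*

For $f(x)=x^4+x^3$ and $x_0=1.5$, it is observed in [3] that Newton's method is caught by the inflection at $0$. By Theorem 5.3, Algorithm 5.1 converges to the minimizer $-3/4$.

## 6 Bounding the Cost from Below

Fix integers $n\geq2$ and $r\geq3$. The case $r=3$ corresponds to Theorem 5.3. Write $\|F\|_r$ for the largest supremum norm of the derivatives of $F$ of orders $0,\ldots,r$.

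A *method* evaluates points $\xi_1,\xi_2,\ldots$, and at each it receives the value of $f$ and its derivatives up to order $r$. Each point is a measurable function of a random seed and the earlier answers. The iterates $x_k$ may be any sequence chosen from the evaluated points, and need not give descent. Define

$$N(\varepsilon)=\min\{i:\ \xi_i\text{ is an iterate and }\|g(\xi_i)\|\leq\varepsilon\},$$

with $N(\varepsilon)=\infty$ if there is no such $i$. When we compare runs on different functions, we use the same seed.

We shall move the only stationary point back and forth between two regions, each time through a narrow cone that the method is unlikely to have sampled. The first task is to stop the method from evaluating that point exactly.

**Lemma 6.1** *Let $F$ be smooth, and equal to $v+a\|x-m\|^{2r}$ on an open ball $D$ centred at $m$, where $a>0$. Fix a method, an integer $N\geq1$ and $0<\eta<1$.*

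*There is a map $\Phi(x)=x-m+\phi(x)$, with $\phi$ smooth, compactly supported in $D$ and $\|\phi\|_r<\eta$, that has the following property. If $F$ is replaced on $D$ by $v+a\|\Phi\|^{2r}$, then the zero of $\Phi$ is among the first $N$ evaluated points with probability at most $\eta$.*

*Proof:* Any such $\Phi$ has exactly one zero, by the contraction principle, and this zero lies in $D$. By induction on $i$, we arrange that it is among the first $i$ points with probability at most $i\eta/N$. For $i=0$ take $\phi=0$.

Suppose that $\Phi$, with zero $\hat m$, works for $i$. Choose a closed ball $D'\subset D$ centred at $\hat m$, so small that the first $i+1$ points meet $D'\setminus\{\hat m\}$ with probability at most $\eta/N$. Add to $\phi$ a smooth map supported in $D'$ and non-zero at $\hat m$, small enough to keep $\|\phi\|_r<\eta$. The new zero lies in $D'\setminus\{\hat m\}$.

Except with probability at most $(i+1)\eta/N$, the first $i$ points of the old run avoid $D'$, and the next point avoids $D'\setminus\{\hat m\}$. The new run then has the same first $i+1$ points, and none of them is the new zero.
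*qed.*

Next we construct the channel. Given a point $m$, a unit vector $e$ and $h>0$, write $x-m=se+z$ with $z\perp e$, and define the cone

$$\Gamma_e=\{x\neq m:\ \|z\|\leq3hs\}.$$

**Lemma 6.2** *Let $F$ be smooth, with $m$ as its only stationary point, and with $\|\nabla F\|\to\infty$ at infinity. Let $0<\rho<h\leq1/100$ and $7/4\leq\ell\leq9/4$, and put $m'=m+\ell e$. Suppose that $F=v+a\|\Phi\|^{2r}$ within distance $7h$ of the segment $[m,m']$, where $a>0$ and the smooth map $\Phi:R^n\to R^n$ satisfies*

$$\Phi(m)=0,\qquad \|D\Phi-I\|\leq h/12,\qquad \|D^k\Phi\|\leq1\quad(2\leq k\leq r). \tag{2}$$

*Then there is $\gamma>0$ such that, for every sufficiently small $a'>0$, some smooth $F'$ has these properties:*

*(a) $F'-F$ has compact support, contained in $\Gamma_e\cup\{\|x-m\|\leq3\rho\}$;*

*(b) $\|F'-F\|_r\leq C_0ah^{-r}$, where $C_0$ depends only on $n$ and $r$;*

*(c) $F'=v'+a'\|x-m'\|^{2r}$ within distance $h\rho$ of $[m,m']$, for a constant $v'$;*

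*(d) $m'$ is the only stationary point of $F'$, and $\|\nabla F'(x)\|>\gamma a'$ whenever $\|x-m'\|\geq1/4$.*

*Proof:* Fix a smooth non-increasing function $\beta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\omega(s)=h\sqrt{s^2+\rho^2}$ and

$$b=\beta\Big(\frac{\|z\|}{\omega(s)}\Big)\,\beta\Big(\frac{-s}{\rho}\Big)\,\beta\Big(\frac{s-\ell}{h}\Big),$$

$$G=v+a'\big(\|x-m'\|^{2r}-3^{2r}\big),\qquad F'=(1-b)F+bG.$$

On the support of $b$ we have $-2\rho\leq s\leq\ell+2h$ and $\|z\|\leq2\omega\leq5h$. So the support is within $7h$ of $[m,m']$, and within distance $3$ of both $m$ and $m'$. In particular $G\leq v\leq F$ there. Points of the support with $s\geq\rho$ have $\|z\|\leq2\sqrt2\,hs$, and the others have $\|x-m\|\leq3\rho$. This proves (a).

On the set

$$P=\{\|z\|\leq\omega(s),\ -\rho\leq s\leq\ell+h\}$$

we have $b=1$ and $\nabla b=0$. This gives (c).

For (b), work on the support of $b$, and let $C$ denote constants depending only on $n$ and $r$. We have $|\omega^{(k)}|\leq C\omega^{1-k}$ and $\omega\leq3h$. Also $\omega\leq\rho$ wherever the second factor of $b$ varies. Hence $\|D^kb\|\leq C\omega^{-k}$ for $k\leq r$.

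Next, $\|\Phi\|^{2r}$ is a homogeneous polynomial of degree $2r$ in the components of $\Phi$, and $\|\Phi\|\leq2\|x-m\|$. Since $\|x-m\|\leq\min(3,2\omega/h)$, condition (2) gives

$$\|D^k(F-v)\|\leq Ca\|x-m\|^{r-k}\leq Cah^{-r}\omega^{r-k}\qquad(0\leq k\leq r).$$

By Leibniz's rule, $\|b(F-v)\|_r\leq Cah^{-r}$. Now $F'-F=b(G-v)-b(F-v)$, and $\|b(G-v)\|_r$ tends to zero with $a'$. This proves (b).

For (d), note that $\nabla F'=\nabla G$ on $P$. It therefore suffices to bound $\|\nabla F'\|$ below, outside $P$, by a fixed positive multiple of $a'$. As $P$ is a neighbourhood of $m$, we have $\|\nabla F\|\geq\gamma_1>0$ outside $P$. This deals with points outside the support of $b$. At the remaining points,

$$\nabla F'=(1-b)\nabla F+b\nabla G-(F-G)\nabla b.$$

Choose a unit vector $u$ as follows. If $\|z\|>\omega(s)$, take $u=z/\|z\|$. Otherwise take $u=-e$ if $s<-\rho$, and $u=e$ if $s>\ell+h$. In each case

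$$u\cdot\nabla b\leq0,\qquad u\cdot(x-m)\geq\tfrac12h\|x-m\|,\qquad u\cdot(x-m')\geq h\rho.$$

In the first case this follows from $\|z\|>h\max(|s|,\rho)$. In the other two, the first factor of $b$ has zero gradient, and $\|x-m\|\leq2|s|$.

The vector $\nabla F$ is a positive multiple of $D\Phi^T\Phi$, which by (2) differs from $x-m$ by at most $h\|x-m\|/4$. Hence $u\cdot\nabla F\geq h\|\nabla F\|/8$, and

$$u\cdot\nabla F'\geq(1-b)\,h\gamma_1/8+b\cdot2ra'(h\rho)^{2r-1}.$$

For $a'\leq1$ this is at least a fixed positive multiple of $a'$.
*qed.*

**Theorem 6.3** *Let $n\geq2$ and $r\geq3$, and let $T(\varepsilon)=o(\varepsilon^{-(n-1)/r})$ as $\varepsilon\to0$. For every method there is an $f\in C^r(R^n)$, tending to infinity at infinity and with derivatives of orders $2,\ldots,r$ bounded by $1$, for which the following holds with probability one.*

*Either the iterates do not converge, or $N(\varepsilon)>T(\varepsilon)$ for arbitrarily small values of $\varepsilon$.*

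*Proof:* Let $e_1$ be the first coordinate vector, and let $U_j$ be the open ball of radius $1/2$ about $(-1)^je_1$.

A maximal packing argument gives a constant $c_0=c_0(n)>0$ with this property. Whenever $100h\leq d\leq1$, there are at least $c_0(d/h)^{n-1}$ unit vectors within $d/8$ of any given unit vector, and at least $7h$ apart. Their cones $\Gamma_e$ are disjoint, because each direction in $\Gamma_e$ is within $3h$ of $e$.

We construct smooth functions $f_j$ for $j\geq1$, with associated points and numbers, such that:

1. The only stationary point of $f_j$ is $m_j$, and $\|\nabla f_j\|\to\infty$ at infinity. Within distance $d_j$ of $[m_{j-1},m_j]$ we have $f_j=v_j+a_j\|\Phi_j\|^{2r}$, where $\Phi_j$ satisfies (2) for $m_j$ and $h_j$.
2. $100h_j\leq d_j\leq2^{-j-3}$, $\ a_j=2^{-j-2}h_j^r/C_0$, and the integer $N_j$ is at most $c_02^{-j}(d_j/h_j)^{n-1}$.
3. In the run on $f_j$, the first $N_j$ points include $m_j$ with probability at most $2^{-j}$.
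4. For $j\geq2$, we have $\|m_j-m_{j-2}\|\leq d_{j-1}$ and $N_j>N_{j-1}$. Also, for some $0<\tau_j\leq2^{-j}$, we have $N_j\geq T(\tau_j)$ and $\|\nabla f_j\|>\tau_j$ outside $U_j$.

*The first function.* Take $m_0=e_1$, $m_1=-e_1$, $d_1=1/16$, $N_1=0$ and $f_1=a_1\psi(\|x-m_1\|)$. Here $\psi$ is smooth, $\psi(t)=t^{2r}$ for $t\leq3$, $\psi'(t)>0$ for $t>0$, and $\psi'(t)=t$ for large $t$. Choose $h_1\leq d_1/100$ so small that the derivatives of $f_1$ of orders $2,\ldots,r$ are bounded by $1/2$.

Conditions 2 and 4 keep every $m_j$ within $1/8$ of $(-1)^je_1$.

*Choosing the channel.* Given stage $j$, put $m=m_j$, $h=h_j$ and $\ell=\|m_{j-1}-m_j\|\in[7/4,9/4]$. Take disjoint cones as above, with axes within $d_j/8$ of $(m_{j-1}-m_j)/\ell$. Each evaluated point lies in at most one of them. By condition 2, the first $N_j$ points of the run on $f_j$ meet some particular cone $\Gamma_e$ with probability at most $2^{-j}$.

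By condition 3, we can choose $0<\rho<h$ so that these points meet the ball $\|x-m\|\leq3\rho$ with probability at most $2^{1-j}$. Let $S_j$ be the union of this ball and $\Gamma_e$. Since $7h+\ell d_j/8<d_j$, Lemma 6.2 applies to $F=f_j$ and supplies $\gamma$.

*Choosing the next scale.* Put $d_{j+1}=h\rho/2$. With $h_{j+1}$ still to be chosen, define $a_{j+1}$ by condition 2, and put

$$\tau_{j+1}=\gamma a_{j+1},\qquad N_{j+1}=\big\lfloor c_02^{-j-1}(d_{j+1}/h_{j+1})^{n-1}\big\rfloor.$$

As $h_{j+1}\to0$, the number $N_{j+1}$ is asymptotic to a positive constant times $\tau_{j+1}^{-(n-1)/r}$. So a sufficiently small $h_{j+1}\leq d_{j+1}/100$ gives

$$N_{j+1}\geq T(\tau_{j+1}),\qquad N_{j+1}>N_j,\qquad \tau_{j+1}\leq2^{-j-1},$$

and allows $a'=a_{j+1}$ in Lemma 6.2. The resulting $F'$ has $\|F'-f_j\|_r\leq2^{-j-2}$.

Apply Lemma 6.1 to $F'$, with $N=N_{j+1}$ and the ball of radius $d_{j+1}$ about $m'$. Take $\eta\leq\min(h_{j+1}/12,\,2^{-j-1})$ so small that the function changes by at most $2^{-j-2}$ in the norm $\|\cdot\|_r$. Call the result $f_{j+1}$, and its stationary point $m_{j+1}$.

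Conditions 2 and 3 hold at stage $j+1$ by construction. Since $\|m_{j+1}-m'\|<d_{j+1}=h\rho/2$, condition 1 follows from Lemma 6.2(a), (c) and (d). Also

$$\|m_{j+1}-m_{j-1}\|\leq d_{j+1}+\ell d_j/8\leq d_j,$$

and the ball of radius $1/4$ about $m'$ lies in $U_{j+1}$. So condition 4 follows from (d). Finally, $f_{j+1}-f_j$ is supported in $S_j$, and $\|f_{j+1}-f_j\|_r\leq2^{-j-1}$.

*Passing to the limit.* The $f_j$ converge to a function $f\in C^r$ with $\|f-f_1\|_r\leq1/2$. This function has the stated growth and derivative bounds.

The first $N_j$ points of the run on $f_j$ meet $S_j$ with probability at most $3\cdot2^{-j}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$. Fix such a seed. For large $j$, the runs on $f_j,f_{j+1},f_{j+2},\ldots$ have the same first $N_j$ points and answers. By convergence in $C^r$, so does the run on $f$. Condition 4 now gives, for all large $j$,

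$$i\leq N_j\ \text{ and }\ \|g(\xi_i)\|\leq\tau_j\quad\Longrightarrow\quad\xi_i\in U_j. \tag{3}$$

Since $N_j\to\infty$ and $U_j$ is disjoint from $U_{j+1}$, no evaluated point has $g=0$.

Suppose that $N(\tau_j)\leq T(\tau_j)$ for all large $j$. By (3), there are iterates $x_{k_j}\in U_j$ with $0<\|g(x_{k_j})\|\leq\tau_j$. As $\tau_j\to0$, we have $k_j\to\infty$. The balls $U_j$ and $U_{j+1}$ are a distance $1$ apart, so the iterates do not converge.
*qed.*

**Corollary 6.4** *Let $n\geq2$ and $\alpha<(n-1)/3$. Suppose that a method almost surely has $N(\varepsilon)=O(\varepsilon^{-\alpha})$ for each $f\in C^3(R^n)$ that satisfies the hypotheses of Theorem 5.3. Then, for one such $f$, its iterates almost surely fail to converge.*

*Proof:* Apply Theorem 6.3 with $r=3$ and $T(\varepsilon)=\varepsilon^{-\alpha'}$, where $\alpha<\alpha'<(n-1)/3$.
*qed.*

The constant in the hypothesis may depend on $f$, just as it does in Theorem 5.3. The exponent in that theorem is therefore optimal for every $n\geq4$.

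If we delete the surveys from Algorithm 5.1, Lemma 3.3 gives $N(\varepsilon)=O(\varepsilon^{-3/2})$. For $n\geq6$, the corollary shows that the iterates can then fail to converge.

## 7 Further Developments

Extra smoothness lowers the cost. Suppose that $f\in C^r(R^n)$ and that derivatives up to order $r-1$ are available. In Definition 4.2, minimize the Taylor polynomial of degree $r-1$ in place of $q$. In the definitions of $J_j$ and $K_j$, replace $3$ by $r$. The error in Lemma 4.5 becomes $O(\rho^r)$, while $2^{-rJ_j}\leq\theta_j/j$ and $2^{-rK_j}\leq\delta_j/j$. The rest of the argument is unchanged, and Theorem 5.3 holds with $(n-1)/r$ in place of $(n-1)/3$. By Theorem 6.3, this exponent is optimal whenever $(n-1)/r\geq1/2+1/n$. No fixed finite order of smoothness allows an exponent independent of $n$.

A user who needs only one $\varepsilon$-stationary point can run an unsafeguarded search alongside Algorithm 5.1, sharing the evaluations equally. This finds such a point in $O(\varepsilon^{-3/2})$ evaluations. For $n\geq6$, Theorem 6.3 shows that the points found at this speed, for all small $\varepsilon$, cannot always be included in one convergent sequence of iterates.

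We have not closed the gap between the upper and lower exponents for $n=2$ and $n=3$. Nor do we know how much of the logarithmic factor is necessary.
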